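# Diversity and domination in regression ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is widely believed that an ensemble should predict better than the best single model fitted to the same data. This paper proves a version of this belief for every nonconvex model class, in fixed design regression with exact training. The ensembles come from *Negative Correlation Learning* (NCL), and two members suffice. We show that a diversity parameter of zero is never optimal for a nonconvex class, whatever the regression function. Under Student noise, every positive diversity parameter below an explicit threshold beats the best single model at all regression functions simultaneously. Our main result concerns Gaussian noise. An NCL ensemble with an explicit Monte-Carlo correction has strictly smaller risk than the best single model for *every* regression function and *every* noise covariance above a given floor. No linearity, nesting, smoothness or minimum dimension is needed, and the single model may be penalised. An example shows that a correction is unavoidable and that the gain can have the largest possible order. The results apply to networks of any depth.

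*Keywords:* Negative Correlation Learning, ensembles, admissibility, degrees of freedom, nonconvex least squares, deep neural networks.

## 1. Introduction

A basic question about an ensemble is whether it improves on the single model that we would otherwise have used. Breiman found experimentally that stacked regressions consistently do so [5]. Proofs that cover every regression function have relied on special structure, such as nested linear models whose dimensions differ by at least three [6]. They do not reach neural networks.

Negative Correlation Learning (NCL) [2, 4] is a natural setting for the question, since a single *diversity parameter* $\lambda\in[0,1]$ controls the reward for disagreement. Reeve and Brown [1] studied NCL with fixed basis functions. They computed its degrees of freedom and deduced that $\lambda=1$ is suboptimal in the presence of noise. Their better value of $\lambda$ depends on the unknown regression function, and their results for deep networks are empirical. We study ensembles whose members share one arbitrary class, as in those experiments. Exact training at $\lambda=0$ then returns the best single model. We ask:

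- Is some diversity always better than none?
- Can a helpful amount be chosen without knowing the regression function?
- Can one ensemble beat the best single model at every regression function?

Our contributions are the following.

- We give an exact formula for the effect of diversity on the risk, valid for any closed class (Section 3).
- We show that a little diversity helps if and only if the class is nonconvex (Section 4).
- We give explicit diversity parameters that help for all regression functions under Student noise, and for all regression functions in a given ball under Gaussian noise (Section 5).
- We construct a corrected ensemble which strictly dominates the best single model, for any nonconvex class and Gaussian noise of unknown covariance above a given floor. This is the main result (Section 6).
- We show that a correction is necessary and that the order of the gain cannot in general be improved (Section 7).
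- We apply the results to deep networks (Section 8).

Section 2 fixes the notation and reviews earlier work.

## 2. Background

We work with a fixed design $x_1,\dots,x_N$ and identify a function with its vector of values in $\mathbb R^N$. The targets are $y=\mu+\epsilon$, where $\mu\in\mathbb R^N$ is arbitrary. The risk of an estimator is

$$R(\hat\mu)=\mathbb E\|\hat\mu-\mu\|^2,$$

which is $N$ times the expected true error of [1].

*2.1. Model classes and the best single model*

**Definition 1** (Model class). *A model class is given by a lower semicontinuous penalty $\Omega:\mathbb R^N\to[0,\infty]$ with $\Omega(0)=0$. Its set of models is $\mathcal H=\{\Omega<\infty\}$. The best single model is*

$$F_0(y)\in\operatorname{argmin}_f\ \|f-y\|^2+\Omega(f).$$

*A tie is a vector $y$ for which the minimiser is not unique. The class is unpenalised if $\Omega$ takes only the values $0$ and $\infty$. It is nonconvex if $\|f\|^2+\Omega(f)$ is not a convex function.*

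The normalisation $\Omega(0)=0$ can be arranged by translation whenever the penalty attains its infimum. An unpenalised class is just a closed set $\mathcal H$, and nonconvexity then has its usual meaning. Ties form a Lebesgue null set, but every nonconvex class has one (Lemmas 9 and 10). Examples include neural networks, best subset regression, reduced rank regression and optimal trees.

*2.2. Negative Correlation Learning*

Fix $M\ge2$. An ensemble $\mathcal F$ has members $f_m\in\mathcal H$ and positive weights $\pi_m$ summing to one. Its prediction and its *diversity* are

$$F=\sum_m\pi_mf_m,\qquad V=\sum_m\pi_m\|f_m-F\|^2 .$$

By the ambiguity decomposition [3], the NCL loss has two forms:

$$L_\lambda(\mathcal F,y)=\sum_m\pi_m\big(\|f_m-y\|^2+\Omega(f_m)\big)-\lambda V=\|F-y\|^2+(1-\lambda)V+\sum_m\pi_m\Omega(f_m).\tag{1}$$

We consider two schemes. *Standard NCL* uses an unpenalised class and $M$ members with $\pi_m=1/M$, as in [1, 2]. *Weighted NCL* allows any class, uses at most $M$ members, and optimises the weights too. Training always means taking a measurably chosen global minimiser.

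Let $\Phi_\lambda(y)=\min_{\mathcal F}L_\lambda(\mathcal F,y)$. Our analysis rests on the *diversity surplus*

$$w_\lambda(y)=\tfrac12\big(\Phi_0(y)-\Phi_\lambda(y)\big).$$

A *schedule* is a Lipschitz function $\lambda:\mathbb R^N\to[0,1/2]$. Given a schedule, $F$ and $V$ refer to the ensemble trained on $y$ with parameter $\lambda(y)$, and $v(y)=w_{\lambda(y)}(y)$. For a constant schedule we write $F_\lambda$ and $V_\lambda$.

Both (1) and the surplus have appeared in other fields. Over a finite dictionary, weighted NCL is the $Q$-aggregation criterion [11, 12]. For an unpenalised class and unlimited $M$, $\Phi_\lambda$ is a Lasry–Lions type regularisation [21] of the squared distance to $\mathcal H$, and $w_\lambda$ is a multiple of the multiscale medial axis map of Zhang, Crooks and Orlando [20].

*2.3. When does an ensemble beat the best single model?*

The closest result is due to Chen, Klusowski and Tan [6]. For nested linear subspaces separated by at least three dimensions, and independent Gaussian noise of known variance, their stacked estimator has strictly smaller risk than the model selected by AIC or BIC. Like the earlier improvement of pre-test estimators in [7], it exploits James–Stein shrinkage.

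For Gaussian noise of known covariance, admissible estimators are generalised Bayes and hence smooth [8]. A discontinuous $F_0$ is therefore known to be inadmissible. That argument does not construct a better estimator, nor show that one estimator can serve for many covariances. Explicit constructions have been difficult even in single examples. Shao and Strawderman settled two longstanding cases [9, 10] by perturbing an estimator around the place where it fails to be smooth. Our construction shares this broad idea.

Other work makes different comparisons. Aggregation theory [11, 12, 13] shows that an ensemble is not much worse than an oracle. Cui and Yang [14] compare the oracle average with the oracle model. Bühlmann and Yu [15] show that bagging improves hard decisions over a range of signals.

*2.4. Degrees of freedom*

When $\epsilon\sim\mathcal N(0,\sigma^2I)$ we set $df(\hat\mu)=\sigma^{-2}\mathbb E\langle\epsilon,\hat\mu\rangle$, so that

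$$R(\hat\mu)=\mathbb E\|\hat\mu-y\|^2+2\sigma^2df(\hat\mu)-N\sigma^2 .$$

For weakly differentiable estimators this is the expectation of the divergence used in [1], by Stein's lemma [16]. For nonconvex classes the divergence misses a contribution from the jumps [17, 18, 19]. We avoid this difficulty by integrating by parts against the surplus, which has no jumps.

## 3. A theoretical investigation of the risk of Negative Correlation Learning

Suppose that $\epsilon$ has a positive, continuously differentiable density $p$, and put

$$Q=-\langle\epsilon,\nabla\log p(\epsilon)\rangle .$$

For $\epsilon\sim\mathcal N(0,\Sigma)$ we have $Q=\epsilon^T\Sigma^{-1}\epsilon\sim\chi^2_N$.

**Theorem 2.** *Consider standard NCL with a constant or compactly supported schedule, and suppose that $\mathbb E[(1+\|\epsilon\|^2)(1+Q_+)]<\infty$. Then*

$$\|F-y\|^2-\|F_0-y\|^2=-(1-\lambda)V-2v,\qquad 0\le 2v\le\lambda V,\tag{2}$$

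$$R(F)-R(F_0)=\mathbb E\big[-(1-\lambda)V+2v\,(Q-N-1)-V\langle\epsilon,\nabla\lambda\rangle\big].\tag{3}$$

*In particular, for constant $\lambda$ and any $t\ge1$,*

$$R(F_\lambda)-R(F_0)\le-(1-\lambda t)\,\mathbb EV_\lambda+\lambda\,\mathbb E\big[V_\lambda(Q-N-t)_+\big].\tag{4}$$

The appendices contain the proofs. For isotropic Gaussian noise, (2) and (3) give

$$\sigma^2\big(df(F_\lambda)-df(F_0)\big)=\mathbb E[w_\lambda(Q-N)].$$

So the training error falls by about the diversity $V_\lambda$, while the change in degrees of freedom is governed by the smaller quantity $\lambda V_\lambda$.

## 4. Too little diversity?

Our first question has a complete answer, which depends on neither the regression function nor the noise level.

**Theorem 3.** *Consider standard NCL with any $M\ge2$, any $\mu\in\mathbb R^N$ and $\epsilon\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$. If $\mathcal H$ is convex then $F_\lambda=F_0$ for all $\lambda\in[0,1]$. Otherwise $R(F_\lambda)<R(F_0)$ for all sufficiently small $\lambda>0$.*

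This mirrors [1, Theorem 6]. There, near $\lambda=1$, the degrees of freedom move faster than the training error. Here, near $\lambda=0$, the roles are reversed. As in that result and in Hoerl and Kennard's theorem on ridge regression [23], the good values of $\lambda$ depend on $\mu$. The next two sections remove this dependence.

## 5. Choosing the diversity parameter in advance

Under polynomially tailed noise, standard NCL dominates the best single model with no modification.

**Theorem 4.** *Suppose that $\mathbb E\|\epsilon\|^2<\infty$ and that $Q\le N+\nu$ everywhere, where $\nu>2$. Then for every unpenalised class, every $\mu\in\mathbb R^N$ and every $\lambda\in(0,1/\nu)$, standard NCL satisfies*

$$R(F_\lambda)\le R(F_0)-(1-\lambda\nu)\,\mathbb EV_\lambda .$$

*If $\mathcal H$ is nonconvex then $\mathbb EV_\lambda>0$.*

Multivariate Student noise has $p(\epsilon)\propto(1+\epsilon^T\Sigma^{-1}\epsilon/\nu)^{-(N+\nu)/2}$, so $Q<N+\nu$. This is Gaussian noise whose overall variance has an inverse gamma distribution. The threshold $1/\nu$ depends on neither $N$, $\Sigma$ nor the class. Independent Student errors with indices $\nu_n>2$ and arbitrary scales are covered with $\nu=\sum_n\nu_n$.

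For Gaussian noise we switch diversity off when the targets are very large. Given a radius $\rho>0$, we use the schedule

$$\lambda(y)=\lambda_0\big(1-\|y\|^2/\rho^2\big)_+ .\tag{5}$$

**Theorem 5.** *Consider standard NCL with the schedule (5) and $\lambda_0=\sigma^2/(10\sigma^2+8\rho^2)$, where $\sigma>0$. If $\|\mu\|\le\rho$ and $\epsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$, then*

$$R(F)\le R(F_0)-\tfrac12\,\mathbb EV .$$

*If there is a tie of norm less than $\rho$ then $\mathbb EV>0$.*

## 6. An ensemble which always beats the best single model

We now remove the bound on $\mu$ and allow penalties. Define the seminorm

$$\|g\|_{\mathcal H}=\sup_{f\in\mathcal H\setminus\{0\}}\frac{|\langle g,f\rangle|}{\|f\|},$$

and let $d\ge1$ be any upper bound on $\mathbb E\|g\|_{\mathcal H}^2$ for $g\sim\mathcal N(0,I)$. The choice $d=N$ is always valid. For an unpenalised symmetric cone, $\mathbb E\|g\|_{\mathcal H}^2$ is the degrees of freedom of $F_0$ at $\mu=0$.

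> **Inputs:** Targets $y$, a noise floor $\sigma>0$, a radius $\rho\ge\sigma\sqrt N$, the bound $d$, and an integer $B\ge N/d$;
>
> Set $\lambda_0=\sigma^2/(6400\,d\rho^2)$ and $s=2\sigma\sqrt{\lambda_0}$, and use the schedule (5);
>
> Train an NCL ensemble on $y$ and set $G=F-\lambda_0Vy/\rho^2$;
>
> Sample $g_1,\dots,g_B\sim\mathcal N(0,I)$ independently;
>
> Compute each surplus $v(y+sg_b)$ by training on the perturbed targets;
>
> **Output:** $\displaystyle\hat F=G-\frac{2}{Bs}\sum_{b=1}^Bv(y+sg_b)\,g_b$.

**Algorithm 1:** The corrected NCL ensemble.

The algorithm needs $2B+1$ training runs, so three suffice when $d=N$. The perturbed refits resemble the Monte-Carlo estimate of degrees of freedom [22] used in [1]. Here they alter the prediction itself.

**Theorem 6.** *Run Algorithm 1 with standard NCL on any unpenalised class, or with weighted NCL on any class, with any $M\ge2$. Then for every $\mu\in\mathbb R^N$ and every $\Sigma\succeq\sigma^2I$, under $\epsilon\sim\mathcal N(0,\Sigma)$,*

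$$R(\hat F)\le R(F_0)-\frac{\mathbb E\,v(y)}{4\lambda_0}.$$

*If there is a tie of norm less than $\rho$, which holds for every nonconvex class once $\rho$ is large enough, then $R(\hat F)<R(F_0)$ for all such $\mu$ and $\Sigma$.*

The radius is a tuning constant and places no restriction on $\mu$. If no tie is known, drawing $\rho=2^j\sigma\sqrt N$ with probability $2^{-j}$, $j\ge1$, gives strict domination for every nonconvex class. The noise may be correlated and heteroscedastic in an unknown way. The theorem holds even when $N=1$, where it gives an explicit estimator dominating scalar hard thresholding.

The mechanism is as follows. The ensemble differs from $F_0$ by a gradient, $G-F_0=\nabla v$. This reduces the training error, at a cost that matters only when $\mu$ is far from the region where $v>0$. On average, the correction subtracts twice a smoothed copy of $\nabla v$. For distant $\mu$ this reverses the sign of the cost. For nearby $\mu$ the copy is too smooth to undo the gain.

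## 7. How much can be gained?

A choice between two constant functions already shows the limits of domination.

**Theorem 7.** *Let $\mathcal H=\{0,2\cdot\mathbf 1\}$ be unpenalised, where $\mathbf 1=(1,\dots,1)$, and let $\epsilon\sim\mathcal N(0,I)$.*

1. *Take standard NCL with $M=2$, $\sigma=d=1$ and $\rho=3\sqrt N$. At $\mu=\mathbf 1$ the estimators of Theorems 5 and 6 improve on $R(F_0)$ by at least $c\sqrt N$, for an absolute constant $c>0$.*
2. *An estimator whose risk is at most $R(F_0)$ at both points of $\mathcal H$ improves on $R(F_0)$ by at most $4\sqrt N$ at $\mu=\mathbf 1$.*
3. *An estimator with values in the convex hull of $\mathcal H$, whose risk is at most $R(F_0)$ for every $\mu$, equals $F_0$ almost surely.*

By part 3, Theorem 6 cannot hold for any method that outputs convex combinations of models. This includes bagging, exponential weights and uncorrected NCL.

Much larger gains are available if we tolerate a very small loss. Take $1\le x\le N$ and $\lambda=1/(8\sqrt{Nx})$. The chi-squared bound of [26] gives $\mathbb P(Q-N>4\sqrt{Nx})\le e^{-x}$. Hence (4) with $t=1/(2\lambda)$, the bound $V_\lambda\le2\|y\|^2$ and Hölder's inequality give

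$$R(F_\lambda)\le R(F_0)-\tfrac12\mathbb EV_\lambda+Ce^{-x/2}\,\mathbb E\|y\|^2$$

for every unpenalised class and every $\mu$, with $C$ absolute.

In the example, with $M=2$ and $\mu=\mathbf 1$, Appendix D shows that $R(F_\lambda)=N\,\mathbb P(|u|>\lambda\sqrt N/2)$, where $u=\langle\epsilon,\mathbf 1\rangle/\sqrt N$. The choice above therefore gains order $N/\sqrt x$. Under multivariate Student noise with $\Sigma=I$ and fixed $\nu$, the dominating choice $\lambda=1/(2\nu)$ reduces the risk from $N$ to $o(N)$. The same formula shows that $\lambda=1$ can be optimal despite noise, so [1, Theorem 6] does not extend to general classes.

## 8. Ensembles of deep neural networks

**Corollary 8.**

1. *Let $\mathcal H$ be the closure of the set of outputs of a fixed architecture with a linear output layer, and suppose that these outputs span $\mathbb R^N$. If $\mathcal H=\mathbb R^N$ then NCL returns $F_0=y$. Otherwise Theorems 3–6 give strict improvements, for every permitted radius.*
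2. *Let $f_\theta$ be a ReLU network without biases, of any width and with at least three weight layers, whose output on the design is not identically zero. Let $\Omega(f)=\alpha\min\{\|\theta\|^2:f_\theta=f\}$ be the weight decay penalty, with $\alpha>0$. This class is nonconvex, so Theorem 6 gives a strict improvement for all large $\rho$.*

Thus, without a penalty, some diversity helps exactly when a single network cannot approximately interpolate arbitrary targets. This is consistent with experiments in which joint training and diversity rewards help small networks more than large ones [24, 25].

## 9. Discussion

Reeve and Brown showed that, for fixed basis functions, diversity is paid for in degrees of freedom. We have shown that for members drawn from a common nonconvex class, a small amount is always worth that price. Under Student noise this makes ordinary NCL dominate the best single model. Under Gaussian noise an explicit correction does the same, for all regression functions and all covariances above a floor.

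The results have limits. They concern risk at the design points and exact minimisers. The baseline is the best single model, and we make no comparison with ensembles of independently initialised networks that stop at different local minima. We have not optimised the constants, and the gain guaranteed by Theorem 6 is numerically small. Theorem 7 shows that exact domination must have a modest gain in some problems, but we do not know whether the factor $d$ in Algorithm 1 is necessary.

## Appendix A. Proof of Theorem 2

Expanding (1) gives

$$L_\lambda(\mathcal F,y)=\|y\|^2-2\langle y,F\rangle+\lambda\|F\|^2+\sum_m\pi_m\big((1-\lambda)\|f_m\|^2+\Omega(f_m)\big).\tag{A.1}$$

**Lemma 9.** *In both schemes, for $\lambda\in[0,1/2]$, a minimiser exists and every minimiser satisfies*

$$\|F-y\|\le\|y\|,\qquad V\le2\|y\|^2,\qquad\sum_m\pi_m\|f_m\|^2\le4\|y\|^2,\qquad0\le2w_\lambda\le\lambda V .$$

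*Ties form a null set. For any schedule, $v$ is locally Lipschitz and*

$$\nabla v=F-F_0+\tfrac12V\nabla\lambda\quad\text{almost everywhere.}\tag{A.2}$$

*Proof.* An ensemble that does at least as well as the zero ensemble has $r^2+V/2\le\|y\|^2$, where $r=\|F-y\|$. This gives the first two bounds, and also

$$\sum_m\pi_m\|f_m\|^2=\|F\|^2+V\le(\|y\|+r)^2+2(\|y\|^2-r^2)\le4\|y\|^2 .$$

Take a minimising sequence of such ensembles. Pass to a subsequence along which the weights converge, as do the members whose limiting weight is positive. For the other members $\pi_mf_m\to0$, and their terms in the sum in (A.1) are nonnegative. By lower semicontinuity, the limit obtained by discarding them is a minimiser.

Taking all members equal to $F_0$ shows that $\Phi_\lambda\le\Phi_0$. The first form of (1) shows that $\Phi_\lambda\ge\Phi_0-\lambda V$. This proves the last bound.

On any ball, $z\mapsto\Phi_{\lambda(z)}(z)$ is an infimum of functions $z\mapsto L_{\lambda(z)}(\mathcal F,z)$ with $F$ and $V$ bounded. These are uniformly Lipschitz, so the infimum is Lipschitz. At almost every $y$, both the infimum and $\lambda$ are differentiable. The loss of any minimiser at $y$ touches the infimum from above there, so the gradient of the infimum is $2(y-F)-V\nabla\lambda$. The same argument gives $\nabla\Phi_0=2(y-f)$ for every best single model $f$, which is therefore unique almost everywhere. Subtracting gives (A.2). $\square$

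*Proof of Theorem 2.* Statement (2) follows from (1) and Lemma 9. We claim that, in either scheme,

$$\mathbb E\langle\epsilon,\nabla v(y)\rangle=\mathbb E[v(y)(Q-N)].\tag{A.3}$$

Let $\chi$ be smooth, compactly supported, radially nonincreasing and equal to one on the unit ball. Put $\chi_r(\epsilon)=\chi(\epsilon/r)$. Since $\operatorname{div}(\epsilon\,p(\epsilon))=(N-Q)p$, integration by parts gives

$$\mathbb E[\chi_r\langle\epsilon,\nabla v\rangle]=\mathbb E[\chi_rv(Q-N)]-\mathbb E[v\langle\epsilon,\nabla\chi_r\rangle].$$

By Lemma 9, $v$ and $|\langle\epsilon,\nabla v\rangle|$ are at most a constant times $1+\|\epsilon\|^2$. Also $\langle\epsilon,\nabla\chi_r\rangle$ is uniformly bounded and vanishes for $\|\epsilon\|<r$. Let $r\to\infty$, using monotone convergence for the negative part of $v(Q-N)$ and dominated convergence for the other terms. This proves (A.3).

Now

$$\|F-\mu\|^2-\|F_0-\mu\|^2=\|F-y\|^2-\|F_0-y\|^2+2\langle\epsilon,F-F_0\rangle .$$

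Combining this with (2), (A.2) and (A.3) gives (3). Finally, $0\le2v\le\lambda V$ implies $2v(Q-N-1)\le\lambda V(t-1)+\lambda V(Q-N-t)_+$, which gives (4). $\square$

## Appendix B. Proofs of Theorems 3, 4 and 5

The first part of the next lemma is classical. For closed sets it is the Bunt–Motzkin theorem.

**Lemma 10.** *Every nonconvex class has a tie. If $y_0$ is a tie then, in both schemes, there is $c>0$ such that $w_\lambda(y)\ge c\lambda$ whenever $0<\lambda\le1/2$ and $\|y-y_0\|\le c\lambda$.*

*Proof.* Let $\gamma(f)=(\|f\|^2+\Omega(f))/2$. Its convex conjugate is $h(y)=(\|y\|^2-\Phi_0(y))/2$, and $F_0(y)\in\partial h(y)$. Suppose that there are no ties. Then $F_0$ is continuous, by local boundedness and lower semicontinuity. Hence $h$ is differentiable and $\partial h(y)=\{F_0(y)\}$.

If $f$ lies in the relative interior of the domain of $\gamma^{**}$, choose $y\in\partial\gamma^{**}(f)$. Then $f\in\partial h(y)$, so $f=F_0(y)$ and $\gamma(f)=\langle y,f\rangle-h(y)=\gamma^{**}(f)$. Any other point of the domain is the end of a segment from the relative interior, along which $\gamma^{**}$ is continuous. Lower semicontinuity gives $\gamma\le\gamma^{**}$ there too. Since $\gamma\ge\gamma^{**}$ always, $\gamma$ is convex. This proves the first part.

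Let $f\ne f'$ be best single models at $y_0$. Give them total weights $\lfloor M/2\rfloor/M$ and $\lceil M/2\rceil/M$. This ensemble has $V\ge\frac29\|f-f'\|^2$, so $w_\lambda(y_0)\ge\lambda\|f-f'\|^2/9$. By Lemma 9, $\|\nabla w_\lambda\|\le2\|y\|$ almost everywhere, uniformly in $\lambda$. The second part follows. $\square$

*Proof of Theorem 3.* If $\mathcal H$ is convex then $F\in\mathcal H$, and (1) forces $F_\lambda=F_0$. Otherwise Lemma 10 gives $\mathbb EV_\lambda\ge2\mathbb Ew_\lambda/\lambda\ge c'\lambda^N$ for some $c'>0$. Apply (4) with $t=1/(2\lambda)$. We have $V_\lambda\le2\|y\|^2$, $x_+\le4e^{x/4}$ and $\mathbb E[\|y\|^2e^{Q/4}]<\infty$. Therefore

$$R(F_\lambda)-R(F_0)\le-\tfrac12c'\lambda^N+C'e^{-1/(8\lambda)},$$

with $c'$ and $C'$ independent of $\lambda$. This is negative for small $\lambda$. $\square$

*Proof of Theorem 4.* Apply (4) with $t=\nu$, so that the last term vanishes. Strictness follows from Lemma 10 and the positivity of $p$. $\square$

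*Proof of Theorem 5.* When $\|y\|<\rho$ we have $\|\epsilon\|\le2\rho$. Hence $Q\le4\rho^2/\sigma^2$ and $|\langle\epsilon,\nabla\lambda\rangle|\le4\lambda_0$. The integrand in (3) is then at most

$$-V\big(1-5\lambda_0-4\lambda_0\rho^2/\sigma^2\big)=-V/2 .$$

When $\|y\|>\rho$ it equals $-V$. At a tie inside the ball the continuous function $v$ is positive, so $\mathbb EV\ge2\mathbb Ev/\lambda_0>0$. $\square$

## Appendix C. Proof of Theorem 6

By rescaling we take $\sigma=1$. Then

$$\Sigma\succeq I,\qquad\rho^2\ge N,\qquad s^{-2}=\frac1{4\lambda_0}=1600\,d\rho^2 .\tag{C.1}$$

Let $\mathbb B=\{\|y\|<\rho\}$, and let $\psi$ be the density of $y$. Outside $\mathbb B$ we have $v=0$, and $V=0$ except at ties. So Lemma 9 gives, almost everywhere,

$$G=F_0+\nabla v,\qquad\|G-F\|\le2\lambda_0\|y\|,\qquad0\le v\le\lambda_0\rho^2 .\tag{C.2}$$

The first lemma replaces (2) when there is a penalty. It says that wherever the surplus is positive, the freedom to move the weights creates curvature of order $1/\lambda_0$. Recall the convex function $h=(\|y\|^2-\Phi_0)/2$, with $\nabla h=F_0$ almost everywhere.

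**Lemma 11.** *For weighted NCL, the function $k=2h+v+\lambda_0\|\cdot\|^2$ is convex on $\mathbb B$. On the open set $U=\{v>0\}$ it satisfies $\Delta k\ge3/(4\lambda_0)$ in the sense of distributions.*

*Proof.* For an ensemble $\mathcal F$ and $z\in\mathbb B$, put

$$\ell(\mathcal F,z)=\langle z,F\rangle+\tfrac12\lambda(z)V+\lambda_0\|z\|^2-\tfrac12\sum_m\pi_m\big(\|f_m\|^2+\Omega(f_m)\big).$$

Then $k-h=\max_{\mathcal F}\ell(\mathcal F,\cdot)$, and by Lemma 9 the maximum may be restricted to $V\le2\rho^2$. For such ensembles $\nabla_z^2\ell=\lambda_0(2-V/\rho^2)I\succeq0$. Hence $k-h$ and $k$ are convex.

Fix $y\in U$ and a minimiser $\mathcal F$ at $y$, and write $\lambda=\lambda(y)>0$. Replacing one member $f_m$ by $0$ cannot decrease (A.1). Therefore

$$(1-\lambda-\lambda\pi_m)\|f_m\|^2\le2\langle y-\lambda F,f_m\rangle .$$

Since $\|y-\lambda F\|\le(1-\lambda)\|y\|+\lambda\|y-F\|\le\rho$, every member has norm at most $3\rho$.

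As $v(y)>0$ we have $V>0$, so we may assume that $J=f_1-f_2\ne0$. For small $|t|$, let $\mathcal F_t$ have weights $\pi_1+t$ and $\pi_2-t$ in place of $\pi_1$ and $\pi_2$. Its prediction is $F+tJ$ and its diversity is $V+tV'-t^2\|J\|^2$, where

$$V'=\langle J,f_1+f_2-2F\rangle,\qquad|V'|\le10\rho\|J\| .$$

The function $\ell(\mathcal F_t,z)$ is a polynomial in $(t,z)$. It is at most $(k-h)(z)$, with equality at $(0,y)$. At that point

$$\partial_t\ell=0,\qquad\partial_t^2\ell=-\lambda\|J\|^2,\qquad\partial_t\nabla_z\ell=J':=J+\tfrac12V'\nabla\lambda(y),\qquad\nabla_z^2\ell\succeq0,$$

and $\|J'\|\ge(1-10\lambda_0)\|J\|$. Take $z=y+u$ and $t=\langle J',u\rangle/(\lambda\|J\|^2)$, and add a supporting hyperplane of $h$. For some vector $\beta$ this gives

$$k(y+u)\ge k(y)+\langle\beta,u\rangle+\frac{\langle J',u\rangle^2}{2\lambda\|J\|^2}-O(\|u\|^3).$$

Let $\theta$ be uniform on the sphere of radius $\sqrt N$, and put $D_r(y)=2r^{-2}\big(\mathbb Ek(y+r\theta)-k(y)\big)$. We have shown that, for every $y\in U$,

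$$\liminf_{r\to0}D_r(y)\ge(1-10\lambda_0)^2/\lambda_0\ge3/(4\lambda_0).$$

For a smooth $\varphi\ge0$ with compact support in $U$ we have $\int k\,\Delta\varphi=\lim_{r\to0}\int\varphi D_r$. By convexity, $D_r\ge0$ on the support of $\varphi$ for small $r$. Fatou's lemma completes the proof. $\square$

**Lemma 12.** *In both schemes,*

$$R(G)-R(F_0)\le\mathbb E\Big[v(y)\Big(-\frac1{2\lambda_0}+3\rho\sqrt Q+2Q\Big)\Big].$$

*Proof.* Let $T=\|G-y\|^2-\|F_0-y\|^2$, which vanishes almost everywhere outside $\mathbb B$. By (C.2) and (A.3),

$$R(G)-R(F_0)=\mathbb ET+2\,\mathbb E[v(Q-N)].$$

It remains to bound $\mathbb ET$.

For standard NCL, Lemma 9 gives $\|G-y\|^2\le\|F-y\|^2+(2\lambda_0+2\lambda_0^2)V$ on $\mathbb B$. With (2), this yields $T\le-V/2\le-v/\lambda_0$, which suffices.

For weighted NCL we have $T=\langle\nabla v,b\rangle$, where

$$b=G+F_0-2y=\nabla k-2(1+\lambda_0)y,\qquad\|b\|\le3\rho$$

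almost everywhere on $\mathbb B$. By Lemma 11 and (C.1), as distributions on $U$,

$$\operatorname{div}b\ge\frac3{4\lambda_0}-2(1+\lambda_0)N\ge\frac1{2\lambda_0}.$$

As $b$ is bounded, we may test this against nonnegative Lipschitz functions with compact support in $U$. Use $(v-\delta)_+\psi$ and let $\delta\downarrow0$, noting that $\nabla v=0$ almost everywhere on $\{v=0\}$. We obtain $\int\langle\nabla(v\psi),b\rangle\le-\mathbb Ev/(2\lambda_0)$. Therefore

$$\mathbb ET\le-\frac{\mathbb Ev}{2\lambda_0}+\mathbb E\big[v\langle b,\Sigma^{-1}\epsilon\rangle\big].$$

Finally $\|\Sigma^{-1}\epsilon\|^2\le Q$, since $\Sigma\succeq I$. $\square$

*Proof of Theorem 6.* Write $\hat F=G-2A$, where $A=(Bs)^{-1}\sum_bv(y+sg_b)g_b$. Then

$$R(\hat F)=R(G)-4\,\mathbb E\langle A,G-\mu\rangle+4\,\mathbb E\|A\|^2 .\tag{C.3}$$

Let $g=g_1$ and $z=y+sg$. The density $\tilde\psi$ of $z$ is that of $\mathcal N(\mu,\Sigma+s^2I)$. Put

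$$\eta=(\Sigma+s^2I)^{-1}(z-\mu),\qquad q=q(z)=\langle z-\mu,\eta\rangle^{1/2},$$

so that $\|\eta\|\le q$. By Gaussian conditioning, $g=s\eta+\zeta$, where $\zeta$ is a centred Gaussian vector independent of $z$, with covariance at most $I$. By Jensen's inequality, $\mathbb E\|\zeta\|_{\mathcal H}^2\le d$.

*The cross term.* We have $\mathbb E\langle A,G-\mu\rangle=\mathbb E[v(z)\langle\eta+\zeta/s,G(y)-\mu\rangle]$. Lemma 9 gives $\sum_m\pi_m\|f_m\|\le2\|y\|$. Together with (C.2), this implies

$$\|G(y)\|\le3\|y\|,\qquad|\langle\zeta,G(y)\rangle|\le\big(2\|\zeta\|_{\mathcal H}+2\lambda_0\|\zeta\|\big)\|y\| .$$

The last bracket has $L^2$ norm at most $2\sqrt d+2\lambda_0\sqrt N\le3\sqrt d$.

Condition on $z\in\mathbb B$. Since $y=z-s^2\eta-s\zeta$, the conditional $L^2$ norm of $\|y\|$ is at most $2\rho+s^2q$. Also $\langle\eta,\mu\rangle=\langle\eta,z\rangle-q^2$. By the Cauchy–Schwarz inequality,

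$$\begin{aligned}-\mathbb E\big[\langle\eta+\zeta/s,G(y)-\mu\rangle\mid z\big]&\le-q^2+\rho q+3\big(q+\sqrt d/s\big)(2\rho+s^2q)\\&\le-(1-3s^2)q^2+8\rho q+240\,d\rho^2 .\end{aligned}$$

Here we used $\sqrt d/s=40\,d\rho$ and $s\sqrt d\le\rho/40$. Thus

$$-4\,\mathbb E\langle A,G-\mu\rangle\le\int v\,\big(-(4-12s^2)q^2+32\rho q+960\,d\rho^2\big)\tilde\psi .\tag{C.4}$$

*The quadratic term.* For any unit vector $e$, the Cauchy–Schwarz inequality gives $\mathbb E[v(z)\langle g,e\rangle\mid y]^2\le\mathbb E[v(z)^2\mid y]$. Hence $\|\mathbb E[A\mid y]\|^2\le s^{-2}\mathbb E[v(z)^2\mid y]$. Adding the conditional variance of $A$,

$$\mathbb E\|A\|^2\le s^{-2}\,\mathbb E\big[v(z)^2(1+\|g\|^2/B)\big].$$

We have $v\le s^2\rho^2/4$, $\mathbb E[\|g\|^2\mid z]\le N+s^2q^2$ and $N/B\le d$. So

$$4\,\mathbb E\|A\|^2\le\int v\,\big(2d\rho^2+q^2/1600\big)\tilde\psi .\tag{C.5}$$

*Comparing the two densities.* Evaluate $q$, $\psi$, $\tilde\psi$ and $Q=(z-\mu)^T\Sigma^{-1}(z-\mu)$ at a common point $z$. From $\Sigma\preceq\Sigma+s^2I\preceq(1+s^2)\Sigma$ we get

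$$q^2\le Q\le(1+s^2)q^2,\qquad\psi\le(1+s^2)^{N/2}\tilde\psi,\qquad\tilde\psi\le e^{s^2q^2/2}\psi .\tag{C.6}$$

By (C.1), $Ns^2\le1/1600$, so $(1+s^2)^{1+N/2}\le1.001$. Lemma 12 therefore gives

$$R(G)-R(F_0)\le-\frac{\mathbb Ev(y)}{2\lambda_0}+\int v\,(2.01q^2+4\rho q)\tilde\psi .\tag{C.7}$$

*Conclusion.* Insert (C.4), (C.5) and (C.7) into (C.3). Since $36\rho q\le0.9q^2+360\rho^2$, the total coefficient of $v\tilde\psi$ is at most

$$-1.9q^2+36\rho q+962\,d\rho^2\le-q^2+1322\,d\rho^2\le s^{-2}-q^2 .$$

By (C.6) and the inequality $(1-x)_+e^{x/2}\le1$ for $x\ge0$,

$$(s^{-2}-q^2)\,\tilde\psi\le s^{-2}\psi=\frac{\psi}{4\lambda_0}.$$

Hence

$$R(\hat F)-R(F_0)\le-\frac{\mathbb Ev(y)}{2\lambda_0}+\frac{\mathbb Ev(y)}{4\lambda_0},$$

which is the stated bound. By Lemma 10, the continuous function $v$ is positive at any tie in $\mathbb B$, and then $\mathbb Ev(y)>0$. $\square$

## Appendix D. Proof of Theorem 7

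Let $a=\sqrt N$, $e=\mathbf 1/a$ and $u=\langle y,e\rangle-a$. Let $y_\perp$ be the component of $y$ orthogonal to $e$, and let $\phi$ be the standard normal density. Then $F_0=a(1+\operatorname{sign}u)e$. The ensemble consisting of both models has $V=a^2$, and its average error exceeds $\Phi_0$ by $2a|u|$. So for $M=2$,

$$w_\lambda=a\,(\lambda a/2-|u|)_+ ,$$

and almost everywhere $F_\lambda=\mathbf 1$ if $|u|<\lambda a/2$, while $F_\lambda=F_0$ otherwise.

*Part 1.* Both estimators gain at least $\mathbb Ev/(4\lambda_0)$, and both have $c'/N\le\lambda_0\le1/N$ for an absolute $c'>0$. At $\mu=\mathbf 1$ the variable $u$ is standard normal. Independently of $u$, we have $\|y_\perp\|^2\le2N$ with probability at least $1/2$. If also $|u|\le1$, then $\|y\|^2\le6N$ and $\lambda(y)\ge\lambda_0/3$. Hence

$$\mathbb Ev\ge\tfrac12\phi(1)\,a\,(\lambda_0a/6)^2,$$

and the gain is at least $\phi(1)\lambda_0a^3/288\ge c\sqrt N$.

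*Reduction to one dimension.* For the remaining parts take $\mu=(a+\theta)e$, so that $u\sim\mathcal N(\theta,1)$. Given a possibly randomised estimator $\hat\mu$, let $\delta(u)=\mathbb E[\langle\hat\mu,e\rangle-a\mid u]$. This function does not depend on $\theta$. By Jensen's inequality, $\mathbb E(\delta(u)-\theta)^2\le R(\hat\mu)$.

*Part 2.* At $\theta=a$ we have $R(F_0)=4a^2\,\mathbb P(u<0)\le4a\phi(a)$. Also $\int_0^\infty\phi(u)^2/\phi(u-a)\,du\le\phi(0)e^{a^2/2}/a$. The Cauchy–Schwarz inequality gives

$$\int_0^\infty|a-\delta|\,\phi\le\Big(4a\phi(a)\cdot\phi(0)e^{a^2/2}/a\Big)^{1/2}=2\phi(0).$$

In the same way, $\int_{-\infty}^0|a+\delta|\,\phi\le2\phi(0)$. Since $a^2-\delta^2\le2a|a\pm\delta|$ for either sign, the gain at $\theta=0$ is at most $\int(a^2-\delta^2)\phi\le8a\phi(0)<4a$.

*Part 3.* Now $|\delta|\le a$, and the hypothesis implies that, for all $\theta$,

$$\int(\delta-a\operatorname{sign}u)(\delta+a\operatorname{sign}u-2\theta)\,e^{\theta u}\phi(u)\,du\le0 .$$

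For $\theta>a$, the integral over $u<0$ is at least $-4a(a+\theta)\phi(0)/\theta$, which stays bounded as $\theta\to\infty$. The integral over $u>0$ is at least $2(\theta-a)\int_0^\infty(a-\delta)\phi$. So $\delta=a$ for almost all $u>0$, and by symmetry $\delta=-a$ for almost all $u<0$. A random variable in an interval whose conditional mean is an endpoint equals that endpoint almost surely. Hence $\hat\mu=F_0$. $\square$

## Appendix E. Proof of Corollary 8

*Part 1.* Rescaling the output layer shows that $\mathcal H$ is closed under multiplication by real scalars. If it is convex then it is a linear subspace, and so equals $\mathbb R^N$. Otherwise it has a tie $y_0$ by Lemma 10. Then $ty_0$ is a tie for every $t>0$, so every ball about the origin contains one.

*Part 2.* The sublevel sets of $\Omega$ are continuous images of compact balls. So $\Omega$ is lower semicontinuous and vanishes only at $0$. With $D\ge3$ weight layers, $f_{t\theta}=t^Df_\theta$ for $t>0$, and hence $\Omega(tf)=t^{2/D}\Omega(f)$. For nonzero $f\in\mathcal H$, the function $t\mapsto t^2\|f\|^2+t^{2/D}\Omega(f)$ is strictly concave near $0$. The class is therefore nonconvex. $\square$
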